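# Move-and-Dwell Persistent Monitoring of Non-Isolated Targets on a Line: A Sharp Fourth-Order Bound and Exact Long-Run Optimality for Small Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mobile agents on a line that estimate the states of finitely many targets by Kalman-Bucy filtering. The targets are detectable and driven by positive definite noise, and the signal to noise ratio decreases linearly with distance. When the sensing regions are separated by gaps, it is known that nothing is lost if agents only move at full speed or dwell, but the known bound on the number of switches diverges as the gaps close. We remove the separation hypothesis. For arbitrary target positions and all large $\nu$ and $T$, some $T$-periodic move-and-dwell policy with switching rate at most $\nu$ has infinite-horizon cost within $O(\nu^{-4}+T^{-1})$ of the optimum over all policies. An example with two agents and three scalar targets shows that the exponent four cannot be improved. If the overlap is below a positive threshold that depends on the model data, the infinite-horizon optimum is attained exactly by a move-and-dwell policy, not necessarily periodic, whose switching rate is bounded independently of the gaps.

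## I. INTRODUCTION

Sensing vehicles that operate for long times are often confined to a road, a river or a power line. If the quantities they measure evolve randomly, each measurement loses value with time, and the vehicles must keep returning to the points of interest, or targets. Planning this motion is a persistent monitoring problem. It becomes much easier when good trajectories can be described by a short list of travel times and dwell times, which can then be tuned numerically. It is therefore important to know how much such a description sacrifices.

Parameterizations of this kind were developed for a deterministic uncertainty model in [3], [4]. For targets with linear stochastic dynamics, Pinto, Andersson, Hendrickx and Cassandras [1, Prop. 2] proved that any policy on $[0,t]$ can be replaced, at no extra cost, by one with controls in $\{-1,0,1\}$ and at most $2t/d_{\min}+4$ switches. Here $d_{\min}$ is the smallest gap between sensing regions, and it must be positive. The non-isolated case is left open in [1], and the journal version [2] keeps the hypothesis. The proof moves each agent closer to the one target it sees, which is not an option when approaching one visible target means leaving another.

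General rounding methods give errors of first order in the switching interval [5], and rates for controls of bounded variation are studied in [6]. That periodic schedules approach the infinite-horizon optimum is known in related sensor planning problems [7]–[9].

In this paper we treat the model of [1] without isolation and prove three results.

1. For arbitrary target positions, any policy with bounded covariances can be replaced, for all large $\nu$, by a move-and-dwell policy with switching rate $\nu$ at an extra cost of $O(\nu^{-4})$, uniformly in the horizon $t\ge1$ (Prop. 4). Optimal policies do have bounded covariances, even for unstable targets (Prop. 5). This gives $T$-periodic schedules within $O(\nu^{-4}+T^{-1})$ of the infinite-horizon optimum (Prop. 7).
2. There is $\rho>0$, depending on the model data, such that for $d_{\min}\ge-2\rho$ the structure is exactly optimal, with a switching rate bounded independently of $d_{\min}$. This holds on the infinite horizon, and on finite horizons except during the last two time units (Props. 6 and 7).
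3. In an explicit two-agent instance, every move-and-dwell policy with switching rate at most $\nu$, $\nu\ge1$, loses at least $c\nu^{-4}$ on long or infinite horizons (Prop. 8). Thus the exponent is sharp, and the exact result of [1] is false for general target positions.

The proofs borrow three classical ideas. We measure a control perturbation through its primitive, as in Goh's transformation [10]. We match integrals on short intervals, as in higher-order discretization of control systems [11]. We also use Smith's adjacent interchange argument from scheduling [12].

Sec. II gives the model. Sec. III constructs the fourth-order approximation. Sec. IV studies optimal policies, and Sec. V turns to the infinite horizon. Sec. VI contains the example, and Sec. VII concludes.

## II. PROBLEM FORMULATION

There are $M$ targets at $x_1\le\dots\le x_M$ and $N$ agents with
$$\dot s_j=u_j,\qquad |u_j|\le 1 .$$
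The targets and the initial agent positions lie in an interval $\mathcal I$ of length $D>0$. The state $\phi_i$ of target $i$ has drift $A_i\phi_i$ and is driven by white noise of intensity $Q_i$. Agent $j$ measures $\sqrt{g_{ij}(s_j)}\,H_i\phi_i$ in independent white noise of intensity $R_i\succ0$, where
$$g_{ij}(s)=\max\{0,\,1-|s-x_i|/r_j\}.$$
With $G_i=H_i^TR_i^{-1}H_i$ and the *signal* $\eta_i=\sum_jg_{ij}(s_j)\in[0,N]$, the Kalman-Bucy error covariance obeys
$$\dot\Omega_i=A_i\Omega_i+\Omega_iA_i^T+Q_i-\eta_i\Omega_iG_i\Omega_i. \tag{1}$$
Its inverse $Y_i$ obeys
$$\dot Y_i=F_i(Y_i)+\eta_iG_i,\qquad F_i(Y)=-YA_i-A_i^TY-YQ_iY. \tag{2}$$
The two assumptions of [1] are in force throughout.

**Assumption 1.** Each pair $(A_i,H_i)$ is detectable.

**Assumption 2.** Each $Q_i$ and each $\Omega_i(0)$ is positive definite.

We also take $G_i\ne0$, since otherwise no policy affects target $i$ and it can be deleted. We use the following published fact ([1, Prop. 3], [2, Prop. 2]).

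**Limit cycle property.** If $\eta_i$ is periodic and positive on a nondegenerate interval, then (1) has a solution with the same period, to which every solution with positive definite initial value converges.

Write $v=\sum_i\operatorname{tr}\Omega_i$. The costs are
$$J_t(u)=\frac1t\int_0^tv\,d\tau,\qquad J(u)=\limsup_{t\to\infty}J_t(u),$$
and their infima over all measurable policies are $J_t^\star$ and $J^\star$.

A path is *move-and-dwell* if, on each bounded time interval, it consists of finitely many *arcs* of constant velocity $-1$, $0$ or $1$. A policy made of such paths has *switching rate* at most $\nu$ if each agent has at most $\nu t+o(t)$ arcs in $[0,t]$. A policy is periodic if its paths are. Finally,
$$d_{\min}=\min_i(x_{i+1}-x_i)-2\max_jr_j,$$
which may now be zero or negative.

The *data* are $M,N,D,r_j,A_i,Q_i,G_i$ and $\Omega_i(0)$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the data, and on a covariance level $B$ or $b$ when one has been fixed. They do not depend on the horizon, the policy or the positions in $\mathcal I$.

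## III. MOVE-AND-DWELL CONTROL FOR ARBITRARY TARGET POSITIONS

### A. Sensitivity of the Cost

We begin with standard facts about Riccati equations. Let $q=\min_i\lambda_{\min}(Q_i)$. We drop the index $i$ when discussing one target.

**Proposition 1.**

(a) If a symmetric $Z$ satisfies (1) with "$\succeq$" in place of "$=$" and $Z(0)\succeq\Omega(0)$, then $Z\succeq\Omega$. The same holds with the inequalities reversed, and for (2). In particular, increasing $\eta$ does not increase $\Omega$.

(b) There is $\bar y$ such that $\Omega_i\succeq\bar y^{-1}I$ holds initially and is preserved by every policy. For such covariances, $\dot v\le av$ with a constant $a>0$.

(c) Let $\Omega,\Omega'$ solve (1) with the same signal. If $\Omega'(0)\preceq(1+\theta_0)\Omega(0)$ with $\theta_0\ge0$, and $\beta(\tau)\ge\|\Omega(\tau)\|$, then
$$\Omega'\preceq(1+\theta)\Omega,\qquad\theta(\tau)=\theta_0\exp\Big(-q\int_0^\tau\beta^{-1}\Big).$$

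*Proof.* (a) The difference $X=Z-\Omega$ satisfies $\dot X\succeq SX+XS^T$ with $S=A-\frac\eta2(Z+\Omega)G$. Variation of constants gives $X\succeq0$. Equation (2) has the same form as (1).

(b) For large $\bar y$, the constant $\bar yI$ is a supersolution of (2). Also $\dot v\le C(1+v)$ and $v\ge1/\bar y$.

(c) For $Z=(1+\theta)\Omega$, the left side of (1) minus the right side is $\theta(Q-q\Omega/\beta)+\eta\theta(1+\theta)\Omega G\Omega\succeq0$. Apply (a). ∎

All covariances below, including limit cycles, satisfy the lower bound in (b). The next proposition controls the linearization error of the cost by the *primitive* of the change in the signal.

**Proposition 2.** Let $u$ satisfy $v\le B$ on $[0,t]$. There are $C^2$ functions $p_i\ge0$ with the following properties.

(a) The functions $p_i,\dot p_i,\ddot p_i$ and the Lipschitz constant of $\ddot p_i$ are bounded by $C$, and $p_i\ge c$ on $[0,t-1]$.

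(b) For another policy $\tilde u$ with the same initial state, put $\xi_i=\tilde\eta_i-\eta_i$ and $w=\max_{i,\tau}|\int_0^\tau\xi_i|$. If $w\le c$, then $\tilde v\le2v$ and
$$\int_0^t(\tilde v-v)\le-\sum_i\int_0^tp_i\xi_i+C\min\Big\{tw^2,\ \sum_i\|\xi_i\|_{L^1}^2\Big\}. \tag{3}$$

*Proof.* Fix a target. We have $B^{-1}I\preceq Y\preceq\bar yI$. Put $K=-A^T-YQ$ and $\lambda=q/(2B)$. Then, for symmetric $E$,
$$F(Y+E)=F(Y)+KE+EK^T-EQE,$$
$$\dot Y=KY+YK^T+YQY+\eta G,\qquad YQY\succeq2\lambda Y .$$
Let $\Phi=\Phi(\tau,\sigma)$ be the transition matrix of $K$. The last line gives $\partial_\sigma(\Phi Y(\sigma)\Phi^T)\succeq2\lambda\Phi Y(\sigma)\Phi^T$, and hence
$$\|\Phi(\tau,\sigma)\|^2\le B\bar y\,e^{-2\lambda(\tau-\sigma)},\qquad\sigma\le\tau. \tag{4}$$

The linear response
$$X(\tau)=\int_0^\tau\Phi G\Phi^T\xi(\sigma)\,d\sigma$$
solves $\dot X=KX+XK^T+\xi G$. Its kernel and the $\sigma$-derivative of the kernel decay exponentially by (4). Integration by parts and Young's inequality give, respectively,
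$$\|X\|_\infty\le Cw,\qquad\|X\|_{L^2}\le C\|\xi\|_{L^1}. \tag{5}$$

Define $\theta$ by $\dot\theta=-\lambda\theta+2B\|Q\|\|X\|^2$ and $\theta(0)=0$, and set $E=X-\theta Y$. For small $w$ we have $0\le\theta\le1/4$ and $\|E\|\le1/(2B)$. The matrix $Z=Y+E$ satisfies
$$\begin{aligned}\dot Z-F(Z)-\tilde\eta G&=EQE-\dot\theta Y-\theta YQY-\theta\eta G\\&\preceq2XQX+(2\theta^2-\theta)YQY-\dot\theta Y\\&\preceq\big(2B\|Q\|\|X\|^2-\lambda\theta-\dot\theta\big)Y=0 .\end{aligned}$$
By Prop. 1(a), $\tilde Y\succeq Z\succeq Y/2$, so $\tilde\Omega\preceq2\Omega$. The identity $Z^{-1}=\Omega-\Omega E\Omega+\Omega EZ^{-1}E\Omega$ yields
$$\operatorname{tr}\tilde\Omega\le\operatorname{tr}\Omega-\operatorname{tr}(\Omega^2X)+C(\theta+\|X\|^2).$$
Now $\int\theta\le C\int\|X\|^2$, and $\int\operatorname{tr}(\Omega^2X)=\int p\,\xi$, where
$$p=\operatorname{tr}(G\Lambda),\qquad\Lambda(\sigma)=\int_\sigma^t\Phi^T\Omega(\tau)^2\Phi\,d\tau. \tag{6}$$
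Together with (5), this proves (3).

By (4), $\Lambda$ is bounded, and $-\dot\Lambda=K^T\Lambda+\Lambda K+\Omega^2$. Since $\eta$ is uniformly Lipschitz, $\Omega$ and $K$ have bounded, uniformly Lipschitz derivatives. The regularity in (a) follows. Finally, $\Phi^T\Phi\succeq cI$ for $0\le\tau-\sigma\le1$, because $K$ is bounded. Thus $\Lambda\succeq cI$ on $[0,t-1]$, and $G\ne0$ gives $p\ge c$ there. ∎

### B. Rearranging a Path Near a Kink

Near a kink of the sensing functions, placed at the origin, every $g_{ij}(s)$ is an affine combination of $s^+$ and $s^-$, where $s^\pm=\max(\pm s,0)$. A path may cross the kink infinitely often. We show that a bounded number of arcs can reproduce both areas without lowering the linear reward in (3).

Call a $C^1$ function $P$ *nearly linear* on an interval if $\max|\dot P|\le\sqrt2\min|\dot P|$ there. Such a function is constant or strictly monotone.

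**Proposition 3.** Let $s$ be 1-Lipschitz on a compact interval on which $P_+$ and $P_-$ are nearly linear. Put $\mathcal R(f)=\int(P_+f^++P_-f^-)$. There is a move-and-dwell path $f$ with at most 13 arcs and the same endpoints as $s$ such that
$$\int f^+=\int s^+,\qquad\int f^-=\int s^-,\qquad\mathcal R(f)\ge\mathcal R(s).$$

*Proof. Step 1: paths of one sign.* Suppose that $s\ge0$ on $[\alpha,\beta]$ and $P_+$ is nonincreasing. The other cases follow by reflecting space or time. For $s(\alpha)+\alpha\le\theta\le s(\beta)+\beta$, let
$$f_\theta(\tau)=\max\big\{0,\ s(\beta)-\beta+\tau,\ \min\{s(\alpha)-\alpha+\tau,\ \theta-\tau\}\big\}.$$
This path has the right endpoints and at most four arcs, with slopes $1,-1,0,1$. The extreme values of $\theta$ give the lowest and the highest nonnegative 1-Lipschitz path with these endpoints. Hence $\int f_\theta=\int s$ for some $\theta$.

Since $s(\tau)+\tau$ is nondecreasing, there is $\tau_0$ with $s\le\theta-\tau$ before $\tau_0$ and $s\ge\theta-\tau$ after it. Thus $f_\theta\ge s$ before $\tau_0$ and $f_\theta\le s$ after it, so
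$$\int P_+(f_\theta-s)=\int\big(P_+-P_+(\tau_0)\big)(f_\theta-s)\ge0 .$$
If $s(\alpha)=s(\beta)=0$, then $f_\theta$ is a *tent* starting at $\alpha$, followed by a dwell at zero. A tent of duration $2\ell$ has area $\ell^2$.

*Step 2: reduction.* If $s$ has no zero, Step 1 suffices. Otherwise apply it before the first zero and after the last zero, using at most eight arcs. It remains to handle a path that vanishes at both ends, using at most five arcs.

We may assume that the path has finitely many excursions from zero. Indeed, it is the uniform limit of paths obtained by erasing all but finitely many excursions, and the move-and-dwell paths with five arcs or fewer and given endpoints form a compact set.

*Step 3: opposite monotonicity.* Suppose one weight is nonincreasing and the other is nondecreasing. Translate the excursions belonging to the first weight to the beginning of the interval, and the others to the end, keeping the order within each group. Every translation is favorable. Step 1 turns each group into one tent, and five arcs result.

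*Step 4: equal monotonicity.* By time reversal, we may suppose that both weights strictly decrease. Let $m_\pm=\min|\dot P_\pm|$. Use Step 1 to turn each excursion into a tent. Close gaps by translating to the left, and merge adjacent tents of equal sign by Step 1. These operations preserve the areas and do not decrease $\mathcal R$. They leave contiguous tents of alternating signs.

Suppose there are at least three. Let the first three have durations $2\ell_1,2\ell_2,2\ell_3$, and, by symmetry, let the first be positive.

If $m_-\ell_2\ge\sqrt2\,m_+\ell_1$, interchange the first two tents. The change in $\mathcal R$ is at least
$$2m_-\ell_1\ell_2^2-2\sqrt2\,m_+\ell_2\ell_1^2\ge0.$$
The two positive tents are now adjacent and can be merged.

Otherwise, translate the third tent to the left by $2\ell_2$, gaining at least $2m_+\ell_2\ell_3^2$. Merge it with the first into a tent of duration $2\sqrt{\ell_1^2+\ell_3^2}\le2(\ell_1+\ell_3)$, and place the negative tent right after it. The negative tent is delayed by $2(\sqrt{\ell_1^2+\ell_3^2}-\ell_1)\le\ell_3^2/\ell_1$. This loses at most
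$$\sqrt2\,m_-\ell_2^2\ell_3^2/\ell_1\le2m_+\ell_2\ell_3^2 .$$

In both cases the number of tents drops and $\mathcal R$ does not decrease. Repeating the procedure leaves at most two tents and one dwell. ∎

### C. The Fourth-Order Bound

Let $\kappa>0$ be the least distance between distinct points of $\{x_i,\,x_i\pm r_j:1\le i\le M\}$, minimized over $j$. Coinciding kinks are allowed.

**Proposition 4.** Let the target positions be arbitrary, let $t\ge1$, and let $u$ satisfy $v\le B$ on $[0,t]$. Let $n$ be an integer with $h=t/n\le\min(c,\kappa/3)$. Then there is a move-and-dwell policy $\tilde u$ with at most $13n$ arcs per agent, with the same positions as $u$ at multiples of $h$, such that $\tilde v\le2B$ and
$$J_t(\tilde u)\le J_t(u)+Ch^4 .$$
If instead $u$ is $t$-periodic, senses every target, and has $v\le B$ on its limit cycle, there is a $t$-periodic move-and-dwell $\tilde u$ with at most $13n$ arcs per agent and period such that $J(\tilde u)\le J(u)+Ch^4$.

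*Proof.* Divide $[0,t]$ into $n$ cells of length $h$.

*Step 1: construction.* Fix an agent $j$ and a cell $I$. Every admissible path with the same initial point as $s_j$ on $I$ stays in an interval of length $2h<\kappa$. Let $x$ be the kink in that interval, or its midpoint if there is no kink. On that interval,
$$g_{ij}(s)=g_{ij}(x)+\gamma_i^+(s-x)^++\gamma_i^-(s-x)^-,\qquad\gamma_i^\pm\in\{0,1/r_j,-1/r_j\}.$$
Put $P_\pm=\sum_i\gamma_i^\pm p_i$, with $p_i$ from Prop. 2. Over all cells and agents, these weights come from a list of at most $2N(3M+1)$ functions on $[0,t]$.

If a weight $P$ is not nearly linear on $I$, call $I$ *bad for* $P$ and replace $P$ on $I$ by one of its values there. Apply Prop. 3 to $s_j-x$ and add $x$ back to obtain $\tilde s_j$.

Both areas are preserved, so $\int_I\xi_i=0$ for every cell and target. Also $|\tilde s_j-s_j|\le h$. Therefore $w\le Ch^2$, and the remainder in (3) is at most $Cth^4$. By Prop. 3, the linear term can be positive only because of the replaced weights:
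$$-\sum_i\int_0^tp_i\xi_i\le Ch^2\sum_P\ \sum_{I\text{ bad for }P}\operatorname{osc}_IP, \tag{7}$$
where $\operatorname{osc}_IP=\max_IP-\min_IP$.

*Step 2: bad cells.* Fix $P$. Let $C_0$ bound $|\ddot P|$ and the Lipschitz constant of $\ddot P$, and put $\sigma_I=\max_I|\ddot P|$. On a bad cell, $(1-1/\sqrt2)\max|\dot P|\le h\sigma_I$. Hence
$$\max_I|\dot P|\le4h\sigma_I,\qquad\operatorname{osc}_IP\le4h^2\sigma_I. \tag{8}$$
Group the bad cells by their index modulo 17. Let $I,I'$ be successive cells of a group, and let $d\ge16h$ be the distance between points where $\sigma_I$ and $\sigma_{I'}$ are attained. Taylor's formula for $\dot P$, together with (8) and $\sigma_{I'}\le\sigma_I+C_0d$, gives
$$\sigma_Id-\tfrac12C_0d^2\le4h(\sigma_I+\sigma_{I'})\le\tfrac d4(2\sigma_I+C_0d).$$
So $\sigma_I\le\frac32C_0d$. Within a group, the distances $d$ add up to at most $t$, and the last cell has $\sigma_I\le C_0$. Thus $\sum_{I\text{ bad}}\sigma_I\le Ct$. By (8), the right side of (7) is at most $Cth^4$, which proves the first claim.

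*Step 3: periodic policies.* Start on the limit cycle and replace the upper limit in (6) by $\infty$. The resulting weights are periodic and have the same regularity. Perform the construction on one period and repeat it. On $[0,kt]$, these weights differ from those of Prop. 2 by at most $Ce^{-2\lambda(kt-\sigma)}$, which adds $O(1)$ to (3). Divide by $kt$ and let $k\to\infty$. By Prop. 1(c), neither long-run cost depends on the initial covariance. ∎

## IV. OPTIMAL CONTROL PROPERTIES

Projecting a path onto $\mathcal I$ decreases no signal. By Prop. 1(a) and the Arzelà-Ascoli theorem, each finite-horizon problem therefore has an optimal policy that stays in $\mathcal I$. In this section and the next, optimal policies are taken to stay there.

### A. Boundedness of Optimal Covariances

To use Prop. 4 on long horizons, we must rule out that an optimal policy occasionally lets an unstable target become arbitrarily uncertain.

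A *state* $z$ consists of agent positions in $\mathcal I$ and covariances $\Omega_i\succeq\bar y^{-1}I$. Let $V_t(z)$ be the least value of $\int_0^tv$ from $z$, and let $\mathcal S_b$ be the set of states with $v\le b$.

In the *patrol* policy, agent 1 sweeps $\mathcal I$ back and forth at unit speed and the others dwell. Each $\eta_i$ then dominates a time shift of
$$\max\{0,\,1-\operatorname{dist}(\tau,2D\mathbb Z)/r_1\}.$$
Let $\bar\Omega_i$ be the limit cycle for this signal and put $c_0=\sum_i\max\operatorname{tr}\bar\Omega_i$. By Prop. 1, a patrol started in $\mathcal S_b$ satisfies
$$v(\tau)\le c_0\big(1+b\bar y\,e^{-q\tau/c_0}\big). \tag{9}$$

**Proposition 5.** Fix $b\ge2c_0$. For all $t$ and all $z,z'\in\mathcal S_b$, we have $|V_t(z')-V_t(z)|\le C$, and every optimal policy from $z$ has $v\le C$ on $[0,t]$.

*Proof.* Fix $\bar t$. Let $\Delta\in[0,\infty)$ be the supremum of $V_t(z')-V_t(z)$ over $t\le\bar t$ and $z,z'\in\mathcal S_b$. We bound $\Delta$ independently of $\bar t$. Choose $t,z,z'$ with
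$$V_t(z')-V_t(z)\ge\Delta-1, \tag{10}$$
and let $v$ belong to an optimal policy from $z$.

Define a *follower* policy from $z'$: each agent moves at full speed toward its counterpart, meets it within time $D$, and then copies it. Use Prop. 1(b) up to time $D$ and Prop. 1(c) afterwards. The follower's cost rate $v'$ satisfies
$$v'\le(1+\theta)v,\qquad\theta(\tau)=\theta_0\exp\Big(-q\int_0^\tau v^{-1}\Big),$$
with $\theta_0=b\bar ye^{(a+q\bar y)D}$. Put $E(\tau)=\int_0^\tau\theta v$. Then $\Delta-1\le E(t)$.

By (9), there is $\tau_0\ge1$ such that a patrol started in $\mathcal S_{(1+\theta_0)b}$ remains in $\mathcal S_b$ after time $\tau_0$. Call a component $(\alpha,\beta)$ of $\{\tau\in(0,t):v>b\}$ *long* if $\beta-\alpha\ge\tau_0$. Its cost is $k=\int_\alpha^\beta v\ge b(\beta-\alpha)$.

For a long component, let the follower switch to the patrol at time $\alpha$ and continue optimally from time $\beta$. The patrol costs at most $c_0(\beta-\alpha)+C\le k/2+C$. At time $\beta$, either the horizon ends or both states lie in $\mathcal S_b$. Hence
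$$V_t(z')-V_t(z)\le E(\alpha)-k/2+C+\Delta .$$
With (10), this gives
$$k\le2E(\alpha)+C. \tag{11}$$

Outside the long components, and during the first time unit of each, we have $v\le b':=be^{a\tau_0}$. The times outside the long components therefore contribute at most $b'^2\int\theta/v\le b'^2\theta_0/q$ to $E$. Also, at the start $\alpha_m$ of the $m$-th long component, $\theta\le\theta_0\zeta^{m-1}$ with $\zeta=e^{-q/b'}<1$. By (11),
$$E(\alpha_n)\le C+2\theta_0\sum_{m<n}\zeta^{m-1}E(\alpha_m).$$
The same bound holds for $E(t)$, with the sum taken over all long components. The discrete Gronwall inequality gives $E(t)\le Ce^{2\theta_0/(1-\zeta)}$. Thus $\Delta\le C$.

Now take any optimal policy from $\mathcal S_b$, and insert the patrol in one of its own long components. Optimality gives $0\le-k/2+C+\Delta$. So every component has bounded length, and $\dot v\le av$ bounds $v$. ∎

### B. Exact Structure for Small Overlap

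Where two sensing regions barely meet, both targets are seen poorly. We show that an optimal agent never lingers there.

**Proposition 6.** There is $\rho>0$, depending only on the data, with the following property. If $d_{\min}\ge-2\rho$, then for every $t>2$ some optimal policy on $[0,t]$ is move-and-dwell on $[0,t-2]$, with at most $5t/(2\rho)+13$ arcs per agent there.

*Proof.* Take an optimal policy. By Prop. 5, Prop. 2 applies with constants that depend only on the data. We will choose a large $k$, then a small $\varepsilon$, and then $\rho<\min(\varepsilon,\min_jr_j/4)$.

Fix an agent $j$, with path $s$ and range $r$. Place the origin midway between targets $i$ and $i+1$, and call $(-\rho,\rho)$ a *strip*. Put $\delta=r-(x_{i+1}-x_i)/2$, so that $\delta\le\rho$. Outside the strips, the agent can see only its nearest target. If $\delta<-\rho$, no target is visible from the strip, and we call it *dark*.

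Suppose the strip is not dark, so $|\delta|\le\rho$. For $|y|\le r/2$,
$$W(\tau,y):=\sum_lp_l(\tau)g_{lj}(y)=\frac{p_{i+1}(\tau)(y+\delta)^++p_i(\tau)(\delta-y)^+}{r}.$$
For $\tau\le t-1$, this function is $C$-Lipschitz in $y$ and satisfies
$$c(|y|-\rho)\le W\le C(|y|+\rho),\qquad|\partial_\tau W|\le C(|y|+\rho). \tag{12}$$
If an admissible path $f$ differs from $s$ only on a sufficiently short interval $I$, then optimality and (3) give
$$\int_I\big[W(\tau,f)-W(\tau,s)\big]\le C\Big(\int_I|f-s|\Big)^2. \tag{13}$$

*Step 1: the agent cannot keep $|s|\le\varepsilon$ on an interval $I\subset[0,t-1]$ of length $k\varepsilon$.* Otherwise, let $f$ be the highest admissible path on $I$ with the same endpoints. Then $\operatorname{dist}(\tau,\partial I)-\varepsilon\le f\le(k+1)\varepsilon$, and (12) and (13) give
$$c\,(k^2/4-2k)\varepsilon^2-Ck\varepsilon^2\le Ck^4\varepsilon^4 .$$
This is false for a large fixed $k$ and all small $\varepsilon$. We also require $(k+1)\varepsilon\le\min(1,r/2)$.

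*Step 2: up to time $t-2$, the agent moves through the strip at full speed without turning.* Suppose instead that $|s|\le\rho$ on $[\tau_1,\tau_2]\subset[0,t-2]$ and
$$\sigma:=\tau_2-\tau_1-|s(\tau_2)-s(\tau_1)|>0 .$$
By Step 1, there is a first time $\tau_3>\tau_2$ with $|s(\tau_3)|=\varepsilon$, and $\tau_3-\tau_1\le k\varepsilon$.

Let $f$ go from $s(\tau_1)$ to $s(\tau_2)$ at full speed, then follow $s(\cdot+\sigma)$ until time $\tau_3-\sigma$, and then dwell until $\tau_3$. We have $|f-s|\le\sigma$. The left side of (13) has four parts.

- On $[\tau_1,\tau_2-\sigma]$, which has length at most $2\rho$, the loss is at most $C\rho\sigma$.
- Discarding the original path on $[\tau_2-\sigma,\tau_2]$ loses at most $C\rho\sigma$.
- Advancing the path on $[\tau_2,\tau_3]$ by $\sigma$ loses at most $Ck\varepsilon^2\sigma$.
- The final dwell gains at least $c(\varepsilon-\rho)\sigma$.

The right side of (13) is at most $C(k\varepsilon\sigma)^2\le Ck^3\varepsilon^3\sigma$. Hence
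$$c\varepsilon\le C(\rho+k\varepsilon^2+k^3\varepsilon^3),$$
which is false once $\varepsilon$, and then $\rho$, are small enough.

*Step 3: reconstruction.* A *passage* is a maximal time interval in $[0,t-2]$ spent in a strip that either crosses the strip or reaches an end of $[0,t-2]$. There are at most $t/(2\rho)+2$ passages. By Step 2, each stay in a strip that is not dark is a passage consisting of one arc. Replace each dark passage by one move and one dwell.

Between passages, the agent sees at most one target, so the construction of [1] applies. Replace the path by the admissible path with the same endpoints that is pointwise closest to that target. It has at most three arcs.

Do this for every agent. No signal decreases, so the new policy is still optimal. The number of arcs is at most $2(t/(2\rho)+2)+3(t/(2\rho)+3)$. ∎

This result also adds something for isolated targets, because the bound on the number of arcs stays finite as $d_{\min}\downarrow0$.

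## V. STEADY STATE PERIODIC SCHEDULES

We now close the finite-horizon policies into loops. The benchmark $J^\star$ includes aperiodic policies and arbitrary admissible speeds.

**Proposition 7.** We have $|J_t^\star-J^\star|\le C/t$. Moreover, there is $T_0$ such that the following hold for every $T\ge T_0$.

(a) For arbitrary target positions and every $\nu\ge C\max(1,\kappa^{-1})$, some $T$-periodic move-and-dwell policy with at most $\nu T$ arcs per agent and period satisfies
$$J(u)\le J^\star+C\,(\nu^{-4}+T^{-1}).$$

(b) If $d_{\min}\ge-2\rho$, some $T$-periodic move-and-dwell policy with switching rate at most $3/\rho$ satisfies $J(u)\le J^\star+C/T$. In addition, some move-and-dwell policy with switching rate at most $3/\rho$, not necessarily periodic, satisfies $J(u)=J^\star$.

*Proof.* Write $V_t=tJ_t^\star$. By Prop. 5, optimal policies from the initial state remain in one set $\mathcal S_B$. Applying Prop. 5 to $\mathcal S_B$ and using the principle of optimality, we get
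$$|V_{t+t'}-V_t-V_{t'}|\le C.$$
Fekete's lemma gives a number $\bar J$ with $|V_t-t\bar J|\le C$. Clearly $J^\star\ge\bar J$.

*Loops.* For (a), apply Prop. 4 with $n=\lfloor(\nu T-2)/13\rfloor$ to an optimal policy on $[0,T-D]$. Then $h\le26/\nu$ once $\nu T\ge30$. In the remaining time $D$, return each agent to its initial position using two arcs. This loop has at most $\nu T$ arcs per agent and total cost at most $T\bar J+CT\nu^{-4}+C$.

For (b), use instead the first $T-D$ time units of the policy in Prop. 6 with horizon $T-D+2$. For large $T$, the loop has at most $3T/\rho$ arcs per agent and total cost at most $T\bar J+C$. Both kinds of loop have $v\le B':=2Be^{aD}$.

*Concatenation.* Put $\Gamma=B'\bar y\ge1$. A loop started from the covariances $\Omega_i(0)$ ends with $\Omega_i\preceq\Gamma\Omega_i(0)$. Suppose that it is started from $\Omega_i\preceq2\Gamma\Omega_i(0)$ instead. By Prop. 1(c), it ends with
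$$\Omega_i\preceq\big(1+2\Gamma e^{-qT/B'}\big)\Gamma\Omega_i(0)\preceq2\Gamma\Omega_i(0),$$
provided $T_0$ is large. Its total cost increases by at most $2\Gamma B'^2/q$. Loops can therefore be run in succession, with bounded covariances and a bounded extra cost per loop.

Repeating one loop gives the periodic bounds with $\bar J$ in place of $J^\star$. Letting $\nu,T\to\infty$ in (a) shows that $J^\star=\bar J$.

Finally, run the loops of (b) with lengths $T_0,T_0+1,T_0+2,\dots$. By time $t$, only $O(\sqrt t)$ loops have started, each of length $O(\sqrt t)$. This policy has cost $J^\star$ and switching rate at most $3/\rho$. ∎

In particular, for any fixed instance, a periodic schedule with $O(\epsilon^{-5/4})$ travel and dwell times comes within $\epsilon$ of the optimum over all policies.

## VI. AN EXAMPLE WITH TWO AGENTS AND THREE TARGETS

Take two agents with $r_1=r_2=1$, both starting at $0$, and three scalar targets:

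| $i$ | $x_i$ | $A_i$ | $Q_i$ | $G_i$ | $\Omega_i(0)$ |
|---|---|---|---|---|---|
| 1 | $-100$ | $-10^{-4}$ | $4\cdot10^{-5}$ | $5$ | $1/5$ |
| 2 | $-1/4$ | $0$ | $1$ | $1$ | $\sqrt{2/3}$ |
| 3 | $1/4$ | $0$ | $1$ | $1$ | $\sqrt{2/3}$ |

One agent must make repeated trips to the distant target. As it departs, it sees target 2 but not target 3. To keep these two balanced, the other agent would have to move at half speed.

**Proposition 8.** For this instance there are $c,t_0>0$ such that, for all $\nu\ge1$ and $t\ge t_0$, every move-and-dwell policy with at most $\nu t$ arcs per agent satisfies
$$J_t(u)\ge J_t^\star+c\nu^{-4}.$$
Also, every move-and-dwell policy with switching rate at most $\nu$ satisfies $J(u)\ge J^\star+c\nu^{-4}$.

*Proof. Step 1: preliminaries.* The variable $\chi=5\Omega_1\in(0,1]$ obeys
$$\dot\chi=(1-\chi)/5000-\eta_1\chi^2 .$$
If two signals for target 1 agree outside intervals $I_1,\dots,I_n$, the difference of the variances decays at rate at least $1/5000$ outside those intervals. Therefore
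$$\int_0^t|\Omega_1-\Omega_1'|\le\sum_k\big(|I_k|/5+1000\big). \tag{14}$$

Let $Y[\eta]$ solve $\dot Y=\eta-Y^2$ with $Y(0)=\sqrt{3/2}$. If $0\le\eta\le\eta'\le3/2$, then $0<Y[\eta]\le Y[\eta']\le\sqrt{3/2}$. The difference $y=Y[\eta']-Y[\eta]$ satisfies $\dot y\ge-3y+\eta'-\eta$. Since $\frac23\cdot\frac{1-e^{-3}}3>\frac15$, we obtain
$$\int_0^t\Big(\frac1{Y[\eta]}-\frac1{Y[\eta']}\Big)\ge\frac15\int_0^{t-1}(\eta'-\eta). \tag{15}$$

Let $g_\pm=(g_{2j}\pm g_{3j})/2$. The function $g_+$ is even, $g_-$ is odd, and
$$(g_+,g_-)(s)=\begin{cases}(3/4,\ -s),&-1/4\le s\le0,\\(1+s,\ 1/4),&-3/4\le s\le-1/4,\\(5/8+s/2,\ 5/8+s/2),&-5/4\le s\le-3/4,\\(0,\ 0),&s\le-5/4 .\end{cases}$$

*Step 2: a better policy.* Given any $u$, let $s_{\rm lo}=\min(s_1,s_2)$ and $s_{\rm hi}=\max(s_1,s_2)$. Let $u'$ have the paths $s_{\rm lo}$ and $g_-(s_{\rm lo})$. It is admissible because $g_-$ is 1-Lipschitz. Since $g_-(g_-(s))=-g_-(s)$, targets 2 and 3 both receive the signal $\eta'=g_+(s_{\rm lo})+3/4$ under $u'$.

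Under $u$, their signals are $\bar\eta\pm e$, where
$$\bar\eta=g_+(s_{\rm lo})+g_+(s_{\rm hi})\le\eta',\qquad e=g_-(s_{\rm lo})+g_-(s_{\rm hi}).$$
Write $Y_2=\mu+\psi$ and $Y_3=\mu-\psi$. Then
$$\dot\mu=\bar\eta-\mu^2-\psi^2,\qquad\dot\psi=e-2\mu\psi. \tag{16}$$
Hence $\mu\le Y[\bar\eta]\le\sqrt{3/2}$, and
$$\Omega_2+\Omega_3=\frac{2\mu}{\mu^2-\psi^2}\ge\frac2\mu+\frac{2\psi^2}{\mu^3}\ge\frac2{Y[\bar\eta]}+\psi^2 .$$

Put $L=1/Y[\bar\eta]-1/Y[\eta']\ge0$. The two signals of target 1 can differ only on those components $I$ of $\{s_{\rm hi}<-5/4\}$ in which $s_{\rm hi}$ reaches $-99$. Each such component has $|I|\ge97$. On it, $\bar\eta=0$, so $1/Y[\bar\eta]\ge\tau-\inf I$, whereas $1/Y[\eta']\le2$. Thus
$$\int_IL\ge|I|^2/2-2|I|\ge|I|/5+1000 .$$
By (14), $u'$ loses at most $\int_0^tL$ on target 1. It gains at least $\int_0^t(2L+\psi^2)$ on the other two targets. Consequently,
$$t\big(J_t(u)-J_t^\star\big)\ge t\big(J_t(u)-J_t(u')\big)\ge\int_0^t(L+\psi^2). \tag{17}$$

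*Step 3: good policies make many trips.* Keeping both agents at $0$ costs $J_0=2\sqrt{2/3}+1/5$. Compare this with the following policy of period 5201. Agent 1 travels to $-100$ at full speed, dwells for one time unit, returns, and waits for 5000 time units. Agent 2 follows $g_-(s_1)$.

The common signal of targets 2 and 3 lies in $[3/4,3/2]$ and equals $3/2$ during the wait. So $Y_2\ge\sqrt{3/4}$, and $y=\sqrt{3/2}-Y_2$ satisfies $\dot y\le-2y+3/4$ during the trip and $\dot y\le-2y$ otherwise. The extra cost rate of these two targets is at most $2y$. On average, this adds at most $\frac34\cdot201<151$ per period.

The dwell leaves $\chi\le2/3$, because $\dot\chi\le-1/3$ during it whenever $\chi\ge2/3$. Over the next 5000 time units, target 1 therefore saves at least $\frac{5000}{15}(1-e^{-1})>200$. Hence $J^\star\le J_0-0.009$.

For the given $u$, let $I_1,\dots,I_n$ be the components of $\{s_{\rm lo}<-3/4\}$ in which $s_{\rm lo}$ reaches $-99$. On them, $\eta'\le1$. Comparing $u'$ with the stationary policy by (14) and (15), we get
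$$tJ_t(u')\ge tJ_0+\tfrac15\Big(\sum_k|I_k|-1\Big)-\sum_k\big(|I_k|/5+1000\big)=tJ_0-1000n-\tfrac15 .$$
We may assume $J_t(u)\le J_t^\star+0.001$, since otherwise there is nothing to prove. As $J_t(u')\le J_t(u)$ and $J_t^\star\to J^\star$, it follows that $n\ge ct$ for large $t$.

*Step 4: the loss on the trips.* Cut $[0,t]$ at every switch, at every crossing of $\pm1/4$, $\pm3/4$ or $\pm5/4$, and at every crossing of the two agents. This produces at most $28\nu t$ pieces. Call a piece *active* if $s_{\rm lo}$ is moving within $[-5/4,-3/4]$. Each active piece has length at most $1/2$, and their total length is at least $n/2$. On each, either $|s_{\rm hi}|\ge3/4$ throughout or $|s_{\rm hi}|\le3/4$ throughout.

On active pieces of the first kind, $\eta'-\bar\eta\ge1/2$. If their total length is at least $n/4$, then (15) gives $\int L\ge(n/4-1)/10\ge ct$, and (17) proves the claim.

Otherwise, the active pieces of the second kind have total length at least $n/4$. On such a piece $I$, the function $g_-(s_{\rm lo})$ has slope $\pm1/2$ in time, while $g_-(s_{\rm hi})$ has slope $0$ or $\pm1$. So $e$ is affine with $|\dot e|\ge1/2$.

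Let $I$ have length $\ell$ and midpoint $\tau_0$. Put $\varphi=x(1/4-x^2)$, where $x=(\tau-\tau_0)/\ell$. This function has zero mean and vanishes at the ends of $I$. By (16) and the Cauchy-Schwarz inequality,
$$c\ell^2\le\Big|\int_Ie\varphi\Big|=\Big|\int_I\psi\,(2\mu\varphi-\dot\varphi)\Big|\le C\ell^{-1/2}\|\psi\|_{L^2(I)} .$$
Thus $\int_I\psi^2\ge c\ell^5$. Summing over these pieces and using convexity,
$$\int_0^t\psi^2\ge c\,\frac{(n/4)^5}{(28\nu t)^4}\ge c\,t\nu^{-4}.$$
With (17), this proves the finite-horizon claim.

A policy with switching rate at most $\nu$ has at most $2\nu t$ arcs per agent for large $t$. Letting $t\to\infty$ and decreasing $c$ proves the last claim. ∎

In this instance, no move-and-dwell policy with a finite switching rate is optimal. By Props. 7 and 8, the least infinite-horizon loss at switching rate $\nu$ is of order exactly $\nu^{-4}$.

## VII. CONCLUSIONS AND FUTURE WORK

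For the sensing model of [1], describing trajectories by travel and dwell times does not require isolated targets. The description is exact in the long run when the overlap is small relative to the model data. For arbitrary overlap, its loss decays as the fourth power of the switching rate, and no higher power holds in general. We have not tried to optimize the constants, including the threshold $\rho$. The following questions are not settled here.

- Is the exponent four also sharp for a single agent?
- Can the term $T^{-1}$ in Prop. 7 be reduced by choosing the period well?
- What is the sharp exponent when the signal to noise ratio is not piecewise linear in the distance?
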